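\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lm}{\lambda_{\min}}

\begin{document}
\title{A short proof of the rate of convergence in quadratic mean of Parallelized Averaged Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a large sample is shared unevenly between several machines, each of them can run an averaged stochastic gradient descent, and the outputs can be weighted by the local sample sizes. Godichon-Baggioni and Saadane bounded the quadratic mean error of this estimate for strongly and locally strongly convex objectives. Their argument imports moment bounds for the iterates, which in the local case come from a long double induction. We give a short proof that starts from the assumptions and includes these moment bounds. One linear recursion handles both cases: along the trajectory of the algorithm, a locally strongly convex objective behaves like a strongly convex one, with a random constant that is very unlikely to be small.
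\end{abstract}

\section{Introduction}

A simple way to process a large sample is to let several machines work separately and to average their answers at the end. This is studied in \citep{ZWSL} for stochastic gradient descent and in \citep{ZDW} for empirical risk minimization. Godichon-Baggioni and Saadane \citep{GBS} allow the machines to hold different amounts of data. Each machine runs a Stochastic Gradient Descent (SGD, \citep{RM}) with the averaging of \citep{Rup,PJ}, and a weighted mean of the results gives the Parallelized Averaged Stochastic Gradient (PASG) estimate. Their main result is a non-asymptotic bound of order $1/n$ on its quadratic mean error, valid in any separable Hilbert space. It is stated once for strongly convex objectives (their Theorem~3.1) and once for locally strongly convex ones (their Theorem~3.3).

\medskip
\noindent Most of the work behind this result lies in bounds on the second and fourth moments of the SGD error, which \citep{GBS} takes from the literature. Under strong convexity, these are usually obtained by expanding powers of the error, one order after another \citep{BM,JKNW}. The local case is harder. The proof in \citep{GB}, which extends the work of \citep{CCG,GBmed} on the geometric median, first derives two coupled recursions for the moments of orders $2q$ and $2q+2$. It then solves them by induction on both $q$ and time, with an auxiliary rate for the higher moment. Other approaches use other assumptions. The Lyapunov function of \citep{GP} requires exponential moments of the noise when the objective grows linearly, and \citep{GB21} studies the values of the objective when its Hessian is globally bounded.

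\medskip
\noindent In this paper, a single linear recursion replaces these arguments. We run the strongly convex proof on the event that the objective is strongly convex, with a given constant, \emph{along the trajectory}. The resulting bound is polynomial in the inverse of this constant. For a strongly convex objective the event is certain. For a locally strongly convex one, a maximal inequality shows that the probability of failure is smaller than any power of the constant, and the Cauchy--Schwarz inequality concludes. No binomial expansion, coupled system or induction on the order of the moments is needed.

\medskip
\noindent Several ingredients are known, although we prove them again. Lemma~\ref{lemstep} is the $2$-smoothness of Lebesgue spaces \citep{Pin,Rio}, which \citep{LLSW} applies to strongly convex SGD with constant steps. The supermartingale and the numerical induction below go back to \citep{RS} and \citep{Chung}, and inequality \eqref{drift} is a form of Proposition~2.1 in \citep{GB}. The averaging step is the usual summation by parts \citep{Pel,BM,GBS}, arranged here in three terms. The closest antecedent of our localization is Proposition~3.2 in \citep{CCZ}, which gives a rate for the geometric median on an increasing sequence of events, with unspecified constants. The radius $j^{1-\alpha}$ at which we localize also appears in \citep{CCG,GBmed}. Our contribution is to make the localized constant polynomial, so that the localization can be removed by a sum.

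\medskip
\noindent Section~\ref{secdef} describes the setting and the algorithm. The assumptions and the two theorems are in Section~\ref{secconv}, and Section~\ref{secproof} contains the proofs. The central limit theorems of \citep{GBS} are separate results, with a further assumption, and are not treated here.

\section{Framework and algorithms}\label{secdef}

\subsection{General framework}

Let $(H,\langle\cdot,\cdot\rangle)$ be a separable Hilbert space with norm $\|\cdot\|$. The objective is a convex function
\[
G(h)=\E\left[g(X,h)\right],\qquad h\in H,
\]
where $X$ is a random variable and $g(x,\cdot)$ is Fr\'echet-differentiable for almost every $x$. As in \citep{GBS}, the stochastic gradient is unbiased: $\E[\nabla_h g(X,h)]=\nabla G(h)$. For a real or $H$-valued random variable $Z$, we write $\|Z\|_{L^q}=\E[\|Z\|^q]^{1/q}$.

\subsection{The parallelized averaged stochastic gradient algorithm}

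There are $p$ machines, and the observations $X_{i,k}$, $1\le i\le p$, $k\ge1$, are independent copies of $X$. Fix $c_\gamma>0$ and $\alpha\in(1/2,1)$, and put $\gamma_k=c_\gamma k^{-\alpha}$. Machine $i$ computes
\begin{equation}\label{sgd}
m_{i,k+1}=m_{i,k}-\gamma_k\nabla_h g\left(X_{i,k+1},m_{i,k}\right),\qquad k\ge1 .
\end{equation}
The starting points $m_{i,1}$ are bounded by a fixed constant, and their family is independent of the observations $(X_{i,k})_{i\le p,\,k\ge2}$ used in \eqref{sgd}. For deterministic sample sizes $n_1,\dots,n_p\ge1$ with sum $n$, the PASG estimate is
\[
\widehat m_n=\frac1n\sum_{i=1}^p\sum_{k=1}^{n_i}m_{i,k}.
\]
This double sum is abbreviated to $\sum_{i,k}$ below.

\section{Convergence results}\label{secconv}

\subsection{Strongly convex objective}

The assumptions are those of \citep{GBS}, with the same labels.
\begin{itemize}
\item[\textbf{(H1)}] $G$ is differentiable, and $\nabla G(m)=0$ for some $m\in H$.
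\item[\textbf{(H2)}] $G$ is twice continuously differentiable almost everywhere, and its Hessian $\Gamma_h$ is bounded in operator norm on each ball centered at $m$.
\item[\textbf{(H3)}] For some $C_m>0$ and all $h\in H$,
\[
\left\|\nabla G(h)-\Gamma_m(h-m)\right\|\le C_m\|h-m\|^2 .
\]
\item[\textbf{(H4)}] For $q=1$ and $q=2$, there is $L_q>0$ such that
\begin{equation}\label{mom}
\E\left[\|\nabla_h g(X,h)\|^{2q}\right]\le L_q\left(1+\|h-m\|^{2q}\right),\qquad h\in H.
\end{equation}
\item[\textbf{(H5)}] For some $\mu>0$ and all $h,h'\in H$,
\[
G(h')\ge G(h)+\langle\nabla G(h),h'-h\rangle+\mu\|h-h'\|^2 .
\]
\end{itemize}
In \textbf{(H5)} we have corrected a misprint of \citep{GBS}, where $G(h)$ and $G(h')$ are interchanged. The smallest eigenvalue of $\Gamma_m$ is understood, in any dimension, as $\lm=\inf_{\|v\|=1}\langle\Gamma_m v,v\rangle$. The error bound involves positive constants $C_1,C_2$ such that, for all $i$ and $k$,
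\begin{equation}\label{adm}
\E\left[\|m_{i,k}-m\|^2\right]\le\frac{C_1}{k^{\alpha}},\qquad
\E\left[\|m_{i,k}-m\|^4\right]\le\frac{C_2}{k^{2\alpha}} .
\end{equation}
We call such a pair \emph{admissible}; its existence is part of what we prove. To an admissible pair we attach the quantities $A_j=A_{j,p,n}\ge0$ of \citep{GBS}:
\begin{gather*}
A_1^2=A_2^2=\frac{C_1p^2}{c_\gamma^2n^2},\qquad
A_3^2=\frac{4\alpha C_1}{c_\gamma^2}\left(\frac pn\right)^{2-\alpha},\qquad
A_4^2=\frac{C_m^2C_2}{(1-\alpha)^2}\left(\frac pn\right)^{2\alpha},\\
A_5^2=\frac{L_1C_1}{(1-\alpha)n}\left(\frac pn\right)^{\alpha},\qquad
A_6^2=\frac{L_1}{n}.
\end{gather*}

\begin{theo}\label{theostr}
Under \textbf{(H1)} to \textbf{(H5)}, we have $\lm\ge\mu$, and there is an admissible pair, not depending on $p$, such that for all $n_1,\dots,n_p$,
\begin{equation}\label{main}
\E\left[\|\widehat m_n-m\|^2\right]\le\frac{L_1\lm^{-2}}{n}+\lm^{-2}\sum_{j=1}^5A_j^2+\lm^{-2}\sum_{\substack{j,j'=1\\ j\ne j'}}^6A_jA_{j'} .
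\end{equation}
In particular, for fixed $p$ and uniformly in the allocation of the data,
\begin{equation}\label{asym}
\E\left[\|\widehat m_n-m\|^2\right]\le\frac{L_1\lm^{-2}}{n}+o\left(\frac1n\right).
\end{equation}
Moreover, every admissible pair satisfies
\begin{equation}\label{every}
\lm\|\widehat m_n-m\|_{L^2}\le\frac{3}{2\sqrt\alpha}A_3+A_4+\sqrt{A_5^2+A_6^2}.
\end{equation}
\end{theo}

\noindent\textbf{Remark:}
\begin{itemize}
\item Inequalities \eqref{main} and \eqref{asym} are the ones stated in \citep{GBS}, where $C_1,C_2$ are only asserted to exist. We obtain \eqref{main} from any admissible pair after multiplying $C_1$ by $9/(4\alpha)$. No enlargement is needed when $n/p$ is large (see the end of Section~\ref{secproof}).
\item We do not claim \eqref{main} for the smallest admissible $C_1$ at every sample size, and the computation in \citep{GBS} does not give this either. Its bound $A_2^2$ uses $n_i^{\alpha}$ in place of $n_i^{2\alpha}$ in $\gamma_{n_i}^{-2}$, and its bound $A_3^2$ has $4\alpha$ in place of $\alpha^2(2/\alpha)^2=4$. Once corrected, these two terms add up to the first term of \eqref{every}. Thus \eqref{every} implies the corrected bound with no change of constants.
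\item The remainder in \eqref{asym} is still $o(1/n)$ if $p=o(n^\theta)$, with $\theta=\min\left\{\frac{2\alpha-1}{2\alpha},\frac{1-\alpha}{2-\alpha}\right\}$.
\end{itemize}

\subsection{Locally strongly convex objective}

Strong convexity is now required only near $m$, and the gradient has more moments.
\begin{itemize}
\item[\textbf{(H7)}] We have $\lm>0$. For all $h$ in some ball centered at $m$, the space $H$ has a basis of eigenvectors of $\Gamma_h$, with eigenvalues at least $\lm/2$.
\item[\textbf{(H8)}] For every integer $q\ge1$, there is $L_q>0$ such that \eqref{mom} holds.
\end{itemize}

\begin{theo}\label{theoloc}
Under \textbf{(H1)} to \textbf{(H3)}, \textbf{(H7)} and \textbf{(H8)}, there is an admissible pair, not depending on $p$, such that \eqref{main} holds for all $n_1,\dots,n_p$. In particular, \eqref{asym} holds. Moreover, every admissible pair satisfies \eqref{every}.
\end{theo}

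\noindent\textbf{Remark:}
\begin{itemize}
\item From \textbf{(H7)} we use only $\lm>0$, and from \textbf{(H8)} only the orders $q\le\lceil 6/(1-\alpha)\rceil$.
\end{itemize}

\section{Proofs}\label{secproof}

Besides the inequalities of H\"older, Minkowski and Jensen, we use Ville's maximal inequality: a nonnegative supermartingale $(N_k)_{k\ge1}$ satisfies $\PP(\sup_kN_k>x)\le\E[N_1]/x$ for all $x>0$.

Let $\F_{i,k}$ be generated by all the starting points, the observations of machines $1,\dots,i-1$, and $X_{i,2},\dots,X_{i,k}$. These $\sigma$-algebras increase in lexicographic order, $m_{i,k}$ is $\F_{i,k}$-measurable, and $X_{i,k+1}$ is independent of $\F_{i,k}$. Put $e_{i,k}=m_{i,k}-m$ and $V_{i,k}=\|e_{i,k}\|^2$, and let $M$ be a constant with $V_{i,1}\le M$ for all $i$. The first two subsections concern one machine, so we drop the index $i$. No constant will depend on it.

\subsection{Some inequalities for the algorithm}

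Fix an integer $q\ge2$ for which \eqref{mom} holds, and set
\[
B_q=(2q-1)L_q^{1/q},\qquad D_q=(1+M)\exp\Big(B_q\sum_{k\ge1}\gamma_k^2\Big),\qquad K_q=D_q\max\{1,B_qc_\gamma^2\}.
\]
The first lemma extends the usual expansion of $\E[V_{k+1}\mid\F_k]$ to $L^q$.

\begin{lem}\label{lemstep}
For all $s\ge0$ and $k\ge1$,
\[
\E\left[(s+V_{k+1})^q\mid\F_k\right]^{1/q}\le s+V_k-2\gamma_k\langle\nabla G(m_k),e_k\rangle+B_q\gamma_k^2(1+V_k).
\]
\end{lem}

\begin{proof}
By independence we may treat $m_k$ as deterministic, and by continuity we may take $s>0$. Put $Y=-\gamma_k\nabla_hg(X_{k+1},m_k)$, $W(t)=s+\|e_k+tY\|^2$ and $F(t)=\E[W(t)^q]$, which is a positive polynomial in $t$. Since $(W')^2\le4W\|Y\|^2$ and $W''=2\|Y\|^2$, H\"older's inequality gives
\[
F''\le2q(2q-1)\,\E\left[W^{q-1}\|Y\|^2\right]\le2q(2q-1)F^{1-1/q}\|Y\|_{L^{2q}}^2 .
\]
By concavity of the $q$-th root and \eqref{mom}, the function $f=F^{1/q}$ therefore satisfies
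\[
f''\le q^{-1}F^{1/q-1}F''\le2B_q\gamma_k^2(1+V_k).
\]
As $f(0)=s+V_k$ and $f'(0)=-2\gamma_k\langle\nabla G(m_k),e_k\rangle$, Taylor's formula bounds $f(1)$ as claimed.
\end{proof}

Convexity gives $\langle\nabla G(m_k),e_k\rangle\ge0$. Taking $s=1$, we see that $(1+V_k)^q\prod_{l<k}(1+B_q\gamma_l^2)^{-q}$ is a supermartingale. Hence, for all $k\ge1$ and $x>0$,
\begin{equation}\label{stab}
\|1+V_k\|_{L^q}\le D_q,\qquad \PP\Big(\sup_{l\ge1}(1+V_l)>x\Big)\le\left(\frac{D_q}{x}\right)^q .
\end{equation}

We now measure strong convexity along the trajectory. The numbers $\mu_j=1/(j\gamma_j)$ decrease to $0$. Let $J$ be the smallest integer $j\ge2$ such that
\begin{equation}\label{traj}
\langle\nabla G(m_l),e_l\rangle\ge\mu_jV_l
\end{equation}
for all $l\ge1$, with $J=\infty$ if there is none.

\begin{lem}\label{lemloc}
For all $j\ge2$ and $k\ge1$,
\[
\left\|V_k\ind_{\{J\le j\}}\right\|_{L^q}\le K_q\left(\frac jk\right)^{\alpha}.
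\]
\end{lem}

\begin{proof}
Fix $j$, and let $\Omega_k\in\F_k$ be the event that \eqref{traj} holds for all $l\le k$. These events decrease and contain $\{J\le j\}$. So it suffices to bound $y_k=\|V_k\ind_{\Omega_k}\|_{L^q}$ by $b_k=K_q(j/k)^\alpha$. For $k\le j$, this follows from \eqref{stab}.

Suppose that $k\ge j$ and $y_k\le b_k$. The number $\eta=\mu_j\gamma_k=j^{\alpha-1}k^{-\alpha}$ satisfies
\[
\frac1k\le\eta\le\frac12,\qquad \eta\, b_k=K_q\,j^{2\alpha-1}k^{-2\alpha}\ge B_qD_q\gamma_k^2 .
\]
Apply Lemma~\ref{lemstep} with $s=0$ on $\Omega_k\supset\Omega_{k+1}$ and take $L^q$ norms. By Minkowski's inequality and \eqref{stab},
\[
y_{k+1}\le(1-2\eta)y_k+B_qD_q\gamma_k^2\le(1-\eta)b_k\le\frac{k}{k+1}\,b_k\le b_{k+1}.\qedhere
\]
\end{proof}

\subsection{Existence of an admissible pair}\label{secadm}

It is enough to find $C_2$, since we can then take $C_1=\sqrt{C_2}$.

\medskip
\noindent\textbf{Strongly convex objective.} Adding \textbf{(H5)} for the pairs $(h,m)$ and $(m,h)$ shows that $\langle\nabla G(h),h-m\rangle\ge\mu\|h-m\|^2$. Letting $h\to m$ along a line and using \textbf{(H3)}, we get $\lm\ge\mu$. Moreover, $J\le j_0$ for any integer $j_0\ge2$ with $\mu_{j_0}\le\mu$. Lemma~\ref{lemloc} with $q=2$ gives $C_2=K_2^2j_0^{2\alpha}$.

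\medskip
\noindent\textbf{Locally strongly convex objective.} Let $v\in H$, $r=\|v\|$ and $t=\lm/(\lm+2C_mr)\le1$. By convexity and then \textbf{(H3)},
\begin{equation}\label{drift}
\langle\nabla G(m+v),v\rangle\ge\langle\nabla G(m+tv),v\rangle\ge tr^2(\lm-C_mtr)\ge\frac{\lm tr^2}{2}\ge\frac{ar^2}{1+r^2},
\end{equation}
where $a=\lm^2/(2\lm+2C_m)$. Thus \eqref{traj} can fail only when $1+V_l>a/\mu_j=ac_\gamma j^{1-\alpha}$. By \eqref{stab} with $q=\lceil6/(1-\alpha)\rceil$,
\[
\PP(J>j)\le\left(\frac{D_q}{ac_\gamma}\right)^qj^{-6},\qquad j\ge2 .
\]
In particular, $J$ is almost surely finite. The Cauchy--Schwarz inequality and Lemma~\ref{lemloc} with $q=4$ now give
\[
\E\left[V_k^2\right]=\sum_{j\ge2}\E\left[V_k^2\ind_{\{J=j\}}\right]\le\frac{K_4^2}{k^{2\alpha}}\sum_{j\ge2}j^{2\alpha}\,\PP(J=j)^{1/2}.
\]
The terms of the last series are $O(j^{2\alpha-3})$, uniformly over the machines. Since $\alpha<1$, the series converges, and this gives $C_2$.

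\subsection{Proof of Theorems \ref{theostr} and \ref{theoloc}}

Let $(C_1,C_2)$ be any admissible pair, and put
\[
U_{i,k}=\nabla_hg(X_{i,k+1},m_{i,k}),\qquad \xi_{i,k}=\nabla G(m_{i,k})-U_{i,k},\qquad \delta_{i,k}=\nabla G(m_{i,k})-\Gamma_me_{i,k}.
\]
Then $\Gamma_me_{i,k}=U_{i,k}-\delta_{i,k}+\xi_{i,k}$, so that
\begin{equation}\label{dec}
n\,\Gamma_m(\widehat m_n-m)=\sum_{i,k}U_{i,k}-\sum_{i,k}\delta_{i,k}+\sum_{i,k}\xi_{i,k}.
\end{equation}
The allocation of the data enters only through two consequences of Jensen's inequality:
\begin{equation}\label{jensen}
\sum_{i=1}^pn_i^{\alpha/2}\le n\left(\frac pn\right)^{1-\alpha/2},\qquad
\sum_{i,k}k^{-\alpha}\le\sum_{i=1}^p\frac{n_i^{1-\alpha}}{1-\alpha}\le\frac{n}{1-\alpha}\left(\frac pn\right)^{\alpha}.
\end{equation}

\medskip
\noindent\textbf{Bounding $\sum_{i,k}U_{i,k}$.} Let $\tau_k=k^\alpha-(k-1)^\alpha$. By \eqref{sgd},
\begin{equation}\label{abel}
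c_\gamma\sum_{k=1}^{n_i}U_{i,k}=\sum_{k=1}^{n_i}k^\alpha(e_{i,k}-e_{i,k+1})=\sum_{k=1}^{n_i}\tau_ke_{i,k}-n_i^\alpha e_{i,n_i+1}.
\end{equation}
We have $\|e_{i,k}\|_{L^2}\le\sqrt{C_1}\,k^{-\alpha/2}$, and the bound $\tau_kk^{-\alpha/2}\le2\left(k^{\alpha/2}-(k-1)^{\alpha/2}\right)$ telescopes. So the $L^2$ norm of \eqref{abel} is at most $3\sqrt{C_1}\,n_i^{\alpha/2}$, and \eqref{jensen} gives
\[
\Big\|\sum_{i,k}U_{i,k}\Big\|_{L^2}\le\frac{3}{2\sqrt\alpha}\,nA_3 .
\]

\medskip
\noindent\textbf{Bounding $\sum_{i,k}\delta_{i,k}$.} By \textbf{(H3)}, \eqref{adm} and \eqref{jensen},
\[
\Big\|\sum_{i,k}\delta_{i,k}\Big\|_{L^2}\le C_m\sqrt{C_2}\sum_{i,k}k^{-\alpha}\le nA_4 .
\]

\medskip
\noindent\textbf{Bounding $\sum_{i,k}\xi_{i,k}$.} Since $\E[U_{i,k}\mid\F_{i,k}]=\nabla G(m_{i,k})$, the $\xi_{i,k}$ are martingale differences in lexicographic order, and $\|\xi_{i,k}\|_{L^2}\le\|U_{i,k}\|_{L^2}$. By orthogonality, \eqref{mom} with $q=1$, \eqref{adm} and \eqref{jensen},
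\[
\Big\|\sum_{i,k}\xi_{i,k}\Big\|_{L^2}^2\le L_1\sum_{i,k}\left(1+C_1k^{-\alpha}\right)\le n^2\left(A_5^2+A_6^2\right).
\]

\medskip
\noindent\textbf{Conclusion.} As $\|\Gamma_mv\|\ge\lm\|v\|$ for all $v\in H$, these three bounds and \eqref{dec} prove \eqref{every}. Apply \eqref{every} to the pair $(C_1,C_2)$ of Section~\ref{secadm}. The larger pair $(9C_1/(4\alpha),C_2)$ is also admissible. Passing to it multiplies $A_3$ by $3/(2\sqrt\alpha)$ and decreases no $A_j$. For this pair, therefore,
\[
\lm\|\widehat m_n-m\|_{L^2}\le\sum_{j=1}^6A_j ,
\]
and squaring gives \eqref{main}. Finally, $nA_j^2\to0$ for $j\le5$ when $p$ is fixed, or more generally when $p=o(n^\theta)$. This proves \eqref{asym}.\qed

\medskip
\noindent\textbf{Remark:} The following complement is not needed for the theorems. Fix any admissible pair and let $S_k=e_{i,1}+\dots+e_{i,k}$. Applied to machine $i$ alone, \eqref{every} gives $\|S_k\|_{L^2}\le C\sqrt k$, with $C$ independent of $i$ and $k$. Since $\tau_k$ decreases and $\tau_k\le k^{\alpha-1}$, another summation by parts yields
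\[
\Big\|\sum_{k=1}^{n_i}\tau_ke_{i,k}\Big\|_{L^2}\le C\sum_{k=1}^{n_i}\tau_k\left(\sqrt k-\sqrt{k-1}\right)\le\frac{C\,n_i^{\alpha-1/2}}{\alpha-1/2}.
\]
Using this in \eqref{abel}, and then Jensen's inequality, replaces the factor $3$ in \eqref{every} by $1+O\big((p/n)^{(1-\alpha)/2}\big)$. As $2\sqrt\alpha>1$, inequality \eqref{main} holds for the given pair itself once $n/p$ is large enough.

\end{document}
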